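\documentclass[letterpaper,11pt,reqno]{amsart}
\usepackage{amssymb,hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\calF}{\mathcal F}
\newcommand{\calG}{\mathcal G}
\newcommand{\calR}{\mathcal R}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dev}{dev}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{ex}{Example}[section]
\numberwithin{equation}{section}

\begin{document}

\title[Generic nonconvex HJ equations]{Discretization error and convergence of policies for first-order Hamilton--Jacobi equations with generic $C^{1,\theta}$ Hamiltonians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study policy iteration (PI) for first-order nonconvex Hamilton--Jacobi equations in any dimension, using a monotone discrete space-time scheme with artificial viscosity $\nu$. The Hamiltonian is $H_0(p)+H_1(t,x,p)$, where $H_1$ is $C^{1,1}$ in $p$ and $H_0$ belongs to an explicit open and dense subset of $C^{1,\theta}$, $0<\theta<1$, whose elements are nowhere twice differentiable. We first prove that, for all bounded Lipschitz data, the discretization error is $O(\nu^\mu)$ with $\mu>1/2$. We then show that, at every point where the value function is differentiable, its gradient is continuous, the discrete gradients converge, and all cluster points of the policies are optimal. For small smooth random perturbations of a given problem, we obtain a weaker result on the convergence of the gradients.
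\end{abstract}

\maketitle

\section{Introduction}

\subsection{Settings}
This paper concerns policy iteration (PI) for the Hamilton--Jacobi equation
\begin{equation}\label{HJ}
\begin{cases}
\partial_t v+H(t,x,\nabla v)=0\qquad&\text{in }(0,T)\times\R^d,\\
v(T,x)=g(x)&\text{on }\R^d,
\end{cases}
\end{equation}
where $H$ need not be convex or concave in the gradient variable. We write $X=(t,x)$ and $D=(\partial_t,\nabla)$. Throughout, $g$ is bounded and Lipschitz continuous, and there is $\Lambda\ge1$ such that
\begin{equation}\label{A}
\begin{gathered}
|H(X,0)|\le\Lambda,\qquad |H(X,p)-H(X,p')|\le\Lambda|p-p'|,\\
|H(X,p)-H(Y,p)|\le\Lambda(1+|p|)|X-Y|.
\end{gathered}
\end{equation}
Then \eqref{HJ} has a unique bounded viscosity solution $v$, which is Lipschitz continuous in $(t,x)$ (see \cite{Tr}). We denote its Lipschitz constant by $K$.

The motivation comes from zero-sum differential games. Two players choose controls in compact sets $A$ and $B$, the state moves with velocity $f(t,x,a,b)$, and the running cost is $c(t,x,a,b)$. The value of the game solves \eqref{HJ} with
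\begin{equation}\label{game}
H(X,p)=\max_{b\in B}\min_{a\in A}L(X,p)(a,b),\qquad L(X,p)(a,b):=c(X,a,b)+p\cdot f(X,a,b).
\end{equation}
Whenever we speak of PI, we assume \eqref{game} with $c,f$ bounded and continuous and $|f|\le\Lambda$. Every $H$ satisfying \eqref{A} has this form on a given ball $\{|p|\le R\}$, since there it equals $\max_{|b|\le R}\min_{|a|\le\Lambda}[H(X,b)+a\cdot(p-b)]$ (see \cite{ES}). We call $(a,b)$ an \emph{optimal pair} at $(X,p)$ if
\[
L(X,p)(a,b)=\min_{a'\in A}L(X,p)(a',b)=H(X,p).
\]
An optimal policy assigns to $X$ an optimal pair at $(X,\nabla v(X))$.

Guo, Tran and Zhang \cite{GTZ} introduced a discrete PI for such games, allowing also a degenerate diffusion, and asked how its values and its policies approximate the optimal ones. They proved exponential convergence on a fixed grid and estimated the discretization error of the values. Their estimate for the policies concerns a fixed grid. To refine the grid, one needs the discrete gradients to converge to $\nabla v$, and uniform convergence of the values does not give this. We address both parts of their question for \eqref{HJ}, for a typical Hamiltonian and in every dimension.

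\subsection{Discrete space-time schemes}
We use the scheme of \cite{GTZ} with no physical diffusion. Let the steps $\tau,h>0$ and the artificial viscosity $\nu$ satisfy $T/\tau\in\mathbb N$ and
\begin{equation}\label{CFL}
2\Lambda h\le\nu\le1,\qquad 2d\nu\tau\le h^2.
\end{equation}
In particular $\tau\le h\le\nu$, and all three may be of the same order. The grid is $\Omega_T^{\tau,h}:=\{0,\tau,\dots,T\}\times h\Z^d$. For $e\in\{\pm e_1,\dots,\pm e_d\}$, set
\[
D_e^hU(x):=\frac{U(x+he)-U(x)}h,\qquad \nabla^hU:=\frac12\big(D^h_{e_i}U-D^h_{-e_i}U\big)_{1\le i\le d},\qquad\Delta^hU:=\frac1h\sum_eD_e^hU.
\]
The discrete solution $V^{\tau,h}$ is given by $V^{\tau,h}(T,\cdot)=g$ and
\begin{equation}\label{scheme}
V^{\tau,h}(t-\tau,\cdot)=\calF_t\big(V^{\tau,h}(t,\cdot)\big),\qquad
\calF_t(U):=U+\tau H(t,\cdot,\nabla^hU)+\frac{\nu\tau}2\Delta^hU.
\end{equation}
PI starts from arbitrary policies $(\alpha_0,\beta_0):\Omega_T^{\tau,h}\to A\times B$ and repeats two steps.
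\begin{itemize}
\item Let $V_n^{\tau,h}$ solve \eqref{scheme} with terminal data $g$ and with $L(X,p)(\alpha_n(X),\beta_n(X))$ in place of $H(X,p)$.
\item Let $(\alpha_{n+1},\beta_{n+1})(X)$ be any optimal pair at $(X,\nabla^hV_n^{\tau,h}(X))$.
\end{itemize}
We will use at least $n_h:=12\sqrt d\,\Lambda T/h$ iterations.

\subsection{Main results}
Fix $\theta\in(0,1)$. Let $C_b^{1,\theta}(\R^d)$ be the Banach space of bounded functions with bounded, $\theta$-H\"older continuous gradient. For a line segment $I\subset\R^d$ of length $|I|$, put
\[
\dev(G,I):=\inf_{l\text{ affine}}\ \sup_I|G-l|.
\]
One always has $\dev(G,I)\le[\nabla G]_\theta|I|^{1+\theta}$. We consider the functions for which this order is attained on all short segments:
\[
\calR_\theta:=\Big\{G\in C_b^{1,\theta}(\R^d)\,:\ \inf_{0<|I|\le1}|I|^{-1-\theta}\dev(G,I)>0\Big\}.
\]
This is a quantitative form of Tartar's condition \cite{Ta} for scalar conservation laws, namely that the nonlinearity is affine on no interval.

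\begin{proposition}\label{P.dense}
The set $\calR_\theta$ is open and dense in $C_b^{1,\theta}(\R^d)$.
\end{proposition}

An explicit element is given in Example \ref{Ex}. Our main assumption is that, for $|p|\le K+1$,
\begin{equation}\label{R}
H(X,p)=H_0(p)+H_1(X,p),\qquad H_0\in\calR_\theta,\qquad |D_p^2H_1|\le\Lambda.
\end{equation}
No condition is placed on the signature or the rank of $D^2_pH_1$. Below, $\gamma\in(0,1)$ is the exponent given by Theorem \ref{T.chi}. It depends only on $d$, $\theta$ and $H_0$.

Our first result is that the discretization error is of order higher than $1/2$.

\begin{theorem}\label{T.rate}
Assume \eqref{A}, \eqref{CFL} and \eqref{R}. Then
\[
\sup_{\Omega_T^{\tau,h}}\big|V^{\tau,h}-v\big|\le C\nu^{\mu},\qquad\mu:=\frac{1+\gamma}{2+\gamma}>\frac12,
\]
where $C$ depends only on $d,\theta,H_0,\Lambda,T$ and the Lipschitz constant of $g$. The same bound holds for $V_n^{\tau,h}$ if $n\ge n_h$, with $C$ depending also on $\|c\|_\infty$ and $\|g\|_\infty$.
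\end{theorem}

\begin{remark}
For $\nu=2\Lambda h$, the error is $O(h^\mu)$. If instead $\nu$ is fixed and $h\to0$, the scheme converges, by \cite{BS}, to the solution of $\partial_tv^\nu+H(t,x,\nabla v^\nu)=-\frac\nu2\Delta v^\nu$ with terminal data $g$. Hence Theorem \ref{T.rate} also gives the vanishing viscosity rate $\|v^\nu-v\|_\infty\le C\nu^\mu$.
\end{remark}

We recall the closest earlier results. The rate $1/2$ for monotone schemes and for vanishing viscosity is due to Crandall and Lions \cite{CL}; see \cite{Ev} for a proof by the adjoint method and \cite{TTZ} for PI. It cannot be improved for all Hamiltonians, as $H=0$ already shows (see also \cite{QSTY}). For uniformly convex Hamiltonians, vanishing viscosity rates up to $O(\nu|\log\nu|)$ were obtained in \cite{CD,CG}. The rate in \cite{GTZ}, which covers degenerate diffusions, is close to $h^{1/8}$. We are not aware of a published rate above $1/2$ for nonconvex evolution equations with $d\ge2$ and general Lipschitz data.

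We next turn to the gradients. A solution that is close to an affine function in the uniform norm is also close to it in the Lipschitz norm.

\begin{theorem}\label{T.flat}
Assume \eqref{A} and \eqref{R}. Let $B_\rho\subset(0,T)\times\R^d$ be a ball of radius $\rho\le1$, and let $l$ be an affine function of $(t,x)$ with $|Dl|\le K$. If $|v-l|\le\eta\rho$ in $B_\rho$ for some $\eta>0$, then
\[
\|Dv-Dl\|_{L^\infty(B_{\rho/2})}\le C\eta^{\gamma/8},
\]
where $C$ depends only on $d,\theta,H_0,\Lambda,K$. In particular, $Dv$ is continuous on the subset of $(0,T)\times\R^d$ where $v$ is differentiable.
\end{theorem}

Together, the two theorems give the convergence of the policies.

\begin{theorem}\label{T.policy}
Assume \eqref{A}, \eqref{game} and \eqref{R}. Let $v$ be differentiable at $X_0\in(0,T)\times\R^d$, as it is almost everywhere. Let $\nu\to0$ subject to \eqref{CFL}, let $n\ge n_h$, and let $X_h\in\Omega_T^{\tau,h}$ tend to $X_0$. Then
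\[
\nabla^hV^{\tau,h}(X_h)\to\nabla v(X_0)\quad\text{and}\quad\nabla^hV_n^{\tau,h}(X_h)\to\nabla v(X_0).
\]
Every cluster point of $(\alpha_{n+1},\beta_{n+1})(X_h)$ is an optimal pair at $(X_0,\nabla v(X_0))$. If that pair is unique, the policies converge to it.
\end{theorem}

For control problems, almost everywhere convergence of the policies was proved in \cite{TTZ} by means of semiconcavity; see also \cite{So} for discrete gradients in the convex case. Semiconcavity is not available for games. For nonconvex $H$, Evans \cite{Ev} obtained information on limits of gradients by compensated compactness. The recent works \cite{GGKTZ,YK} extend the analysis of the iteration in \cite{GTZ}, with gradient errors controlled at a fixed positive viscosity.

The functions in $\calR_\theta$ are nowhere twice differentiable, so \eqref{R} excludes smooth Hamiltonians. The following weaker statement covers them.

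\begin{theorem}\label{T.smooth}
There is a random function $\omega(t,x,p)$, smooth with bounded derivatives of all orders and with law depending only on $d$ and $T$, such that the following holds. Fix $H$ satisfying \eqref{A}, the data $g$, and $\eps\in(0,1]$. Fix parameters $(\tau_k,h_k,\nu_k)$ satisfying \eqref{CFL} with $\Lambda+2$ in place of $\Lambda$, and $\sum_k\sqrt{\nu_k}<\infty$. Let $v$ and $V^{\tau_k,h_k}$ correspond to the Hamiltonian $H+\eps\omega$, and let $X_k$ be a point of the $k$-th grid nearest to $X$. Then, almost surely,
\[
\nabla^{h_k}V^{\tau_k,h_k}(X_k)\to\nabla v(X)
\]
for almost every $X$ at which $\nabla v$ exists and is continuous relative to its domain.
\end{theorem}

\begin{remark}
All our results are for first-order equations. The exponent $\gamma$ comes from a compactness argument and is not explicit. We do not prove an improved rate for smooth Hamiltonians. In Theorem \ref{T.smooth}, the exceptional event may depend on $g$ and on the grids, and we do not prove that $\nabla v$ is continuous almost everywhere.
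\end{remark}

Let us describe the proofs. The argument of \cite{CL} amounts to regularizing $v$ by an inf-convolution, in the sense of \cite{LL}, with the kernel $|z|^2/(2\ell)$. This changes $v$ by $O(\ell)$ and creates a consistency error $O(\nu/\ell)$. The consistency error matters only where the space-time gradient $(p_0,p)$ is near the hypersurface $\{p_0+H=0\}$, since elsewhere the regularization is a strict supersolution. We therefore replace the quadratic kernel by the Legendre transform of a convex function whose Hessian blows up, in \emph{all} directions, along this hypersurface. The same kernel yields Theorem \ref{T.flat}.

The main difficulty is to construct this convex function. By duality, the obstruction is a nonnegative matrix-valued measure on the hypersurface whose double divergence is a measure. Blowing up such a measure produces a limit of rescalings of $H_0$ that is harmonic on an affine subspace. Since this limit grows less than quadratically, it is affine there, which is impossible for $H_0\in\calR_\theta$.

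Several ideas come from other subjects. Bounded functions with large Hessian near a hypersurface, and their study by duality, appear in complex analysis in the work of Catlin \cite{Ca} and Sibony \cite{Si}. The blow-up uses the tangent measures of Preiss \cite{Pr}, in the spirit of \cite{DR}. The passage to discrete gradients is a lattice version of the method of Ishii and Lions \cite{IL}. The proof of Theorem \ref{T.smooth} averages over a monotone parameter, as in Wegner's estimate \cite{We}.

\subsection*{Organization of the paper}
Section \ref{S2} collects basic properties of the scheme. The convex function is constructed in Section \ref{S3}. Theorem \ref{T.rate} is proved in Section \ref{S4}, and Theorems \ref{T.flat} and \ref{T.policy} in Section \ref{S5}. Section \ref{S6} contains the proofs of Proposition \ref{P.dense} and Theorem \ref{T.smooth}.

\section{Preliminaries}\label{S2}

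We write $P=(p_0,p)\in\R^{d+1}$ and $F(X,P):=p_0+H(X,p)$. If $\varphi\in C^1$ and $v-\varphi$ has a local maximum (resp.\ minimum) at a point $X$ with $t<T$, then $F(X,D\varphi(X))\ge0$ (resp.\ $\le0$). As is well known, this includes extrema at $t=0$ relative to $[0,T]\times\R^d$.

In this section, we assume \eqref{A} and \eqref{CFL}. We abbreviate $V=V^{\tau,h}$ and $V_n=V_n^{\tau,h}$. For grid functions $U,U'$, linearizing $H$ gives, for some $b\in\R^d$ with $|b|\le\Lambda$,
\begin{equation}\label{lin}
\begin{gathered}
\big(\calF_t(U)-\calF_t(U')\big)(x)=\pi_0\,(U-U')(x)+\sum_e\pi_e\,(U-U')(x+he),\\
\pi_0=1-\frac{d\nu\tau}{h^2}\ge\frac12,\qquad
\pi_e=\frac{\nu\tau}{2h^2}+\frac{\tau\, b\cdot e}{2h}\ge\frac{\nu\tau}{4h^2}\ge\frac{\tau}{2h}.
\end{gathered}
\end{equation}
The weights form a probability distribution with mean displacement $\tau b$ and second moment $d\nu\tau$. In particular, $\calF_t$ is monotone and nonexpansive in the uniform norm.

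\begin{lemma}\label{L.lip}
We have $|D_e^hV|\le C$ and $|V(t,x)-g(x)|\le C(T-t+\nu)$, where $C$ depends only on $d,\Lambda,T$ and the Lipschitz constant $K_g$ of $g$.
\end{lemma}

\begin{proof}
Let $m(t):=\sup_{x,e}|D_e^hV(t,x)|$. Comparing $V$ with its translates and using \eqref{A} and \eqref{lin}, we get $m(t-\tau)\le m(t)+\tau\Lambda(1+\sqrt d\,m(t))$. This gives the first bound. For the second, compare $V$ with
\[
g(x_0)\pm\Big(K_g\sqrt{|x-x_0|^2+\nu^2}+C(T-t)\Big).\qedhere
\]
\end{proof}

Exponential convergence of PI is proved in \cite{GTZ}. The following cruder version, based on the same comparison of policies, is enough here.

\begin{lemma}\label{L.PI}
Assume also \eqref{game}. If $n\ge n_h$, then $\|V_n-V\|_\infty\le C2^{-n}\le Ch^2$.
\end{lemma}

\begin{proof}
Since $L(X,\nabla^hV_{n-1})(\alpha_n,\beta_n)=H(X,\nabla^hV_{n-1})$, we have
\[
\big|L(X,\nabla^hV)(\alpha_n,\beta_n)-H(X,\nabla^hV)\big|\le2\Lambda\big|\nabla^h(V_{n-1}-V)\big|.
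\]
The scheme with frozen policies is also nonexpansive. Thus $E_n(t):=\|(V_n-V)(t,\cdot)\|_\infty$ satisfies $E_n(T)=0$ and
\[
E_n(t-\tau)\le E_n(t)+\frac{2\sqrt d\,\Lambda\tau}hE_{n-1}(t).
\]
Moreover, $E_0\le C:=2(\|g\|_\infty+T\|c\|_\infty)$. By induction, $E_n\le C(n_h/6)^n/n!$, which is at most $C2^{-n}$ for $n\ge n_h$.
\end{proof}

\section{A convex function adapted to the Hamiltonian}\label{S3}

For a function $\chi$ on an open set $O\subset\R^{d+1}$, we write $D^2\chi\ge mI$ in $O$ if $\chi-\frac m2|P|^2$ is convex on every ball in $O$. This property is local, and it is preserved by suprema and by locally uniform limits. The goal of this section is the following result.

\begin{theorem}\label{T.chi}
Let $H_0\in\calR_\theta$. There exist $\gamma\in(0,1)$ and a convex function $\chi:\R^{d+1}\to\R$ such that, for every $\eta>0$,
\[
D^2\chi\ge\eta^{-\gamma}I\qquad\text{in }\{|p_0+H_0(p)|<\eta\}.
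\]
\end{theorem}

Choose $M_0$ so that $G=H_0$ satisfies
\begin{equation}\label{class}
[\nabla G]_\theta\le M_0,\qquad\dev(G,I)\ge|I|^{1+\theta}/M_0\quad\text{for }|I|\le1.
\end{equation}
Let $\calG$ be the set of all $G\in C^1(\R^d)$ satisfying \eqref{class}, $G(0)=0$ and $\nabla G(0)=0$. It is compact in $C^1_{\rm loc}$. If $G$ satisfies \eqref{class}, then for $q\in\R^d$ and $r\in(0,1]$,
\[
G_{q,r}(p):=r^{-1-\theta}\big[G(q+rp)-G(q)-r\nabla G(q)\cdot p\big]
\]
belongs to $\calG$. We denote by $G^s$ the convolution of $G$ with an even mollifier supported in $B_s$. Then
\begin{equation}\label{moll}
|G^s-G|\le M_0s^{1+\theta},\qquad|D^2G^s|\le Cs^{\theta-1}\qquad\text{for all }s>0.
\end{equation}

\subsection{The construction at unit scale}
For $G\in\calG$, let $S_G:=\{P:p_0+G(p)=0,\ |p|\le3\}$.

\begin{lemma}\label{L.measure}
Let $G\in\calG$. Let $\Gamma$ be a finite measure on $S_G$ with values in the nonnegative symmetric matrices of size $d+1$, and let $\varsigma$ be a finite signed measure on $S_G$. If
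\begin{equation}\label{divdiv}
\int D^2\varphi:d\Gamma=\int\varphi\,d\varsigma\qquad\text{for all }\varphi\in C^\infty(\R^{d+1}),
\end{equation}
then $\Gamma=0$.
\end{lemma}

\begin{proof}
Suppose $\Gamma\neq0$. We identify $S_G$ with $\overline B_3\subset\R^d$ by projection, and write $\Gamma=\mathbf a\,m$ with $m$ the trace of $\Gamma$.

\emph{Step 1.} Take $\varphi=\frac12(p_0+G^s(p))^2$ in \eqref{divdiv}, and let $N:=(1,\nabla G)$. By \eqref{moll}, we have $|p_0+G^s||D^2G^s|\le Cs^{2\theta}$ on $S_G$. Hence $\varphi\to0$ and $D^2\varphi\to N\otimes N$ uniformly on $S_G$ as $s\to0$. Since $\mathbf a\ge0$, it follows that $\mathbf aN=0$ $m$-almost everywhere. Let $a:=(\mathbf a_{ij})_{1\le i,j\le d}$. Then $\mathbf a_{0i}=-(a\nabla G)_i$ and $\mathbf a_{00}=a\nabla G\cdot\nabla G$. In particular, $a\ne0$ $m$-almost everywhere.

Let $\phi\in C_c^\infty(\R^d)$, and let $l$ be affine on $\R^d$. The choices $\varphi=\phi(p)$ and $\varphi=-(p_0+l(p))\phi(p)$ now give
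\begin{align}
\int a:D^2\phi\,dm&=\int\phi\,d\varsigma,\label{t1}\\
\int\big[(G-l)\,a:D^2\phi+2a\nabla(G-l)\cdot\nabla\phi\big]dm&=\int(G-l)\phi\,d\varsigma.\label{t2}
\end{align}

\emph{Step 2.} By \cite[Theorem 2.5]{Pr}, for $m$-almost every $q$ there are $r_j\to0$ and $c_j>0$ such that the images of $c_jm$ under $p\mapsto(p-q)/r_j$ converge locally weakly to a nonzero Radon measure $\bar m$. By the differentiation theorem for Radon measures, we may also require that $q$ is a Lebesgue point of $a$ with respect to $m$, that $\bar a:=a(q)\neq0$, and that $|\varsigma|(B_r(q))\le Cm(B_r(q))$ for small $r$. Along a subsequence, $G_{q,r_j}\to\bar G\in\calG$ in $C^1_{\rm loc}$.

Use $\phi((p-q)/r_j)$ in \eqref{t1} and \eqref{t2}, with $l$ the tangent of $G$ at $q$, and multiply the two identities by $c_jr_j^2$ and $c_jr_j^{1-\theta}$, respectively. Since $c_jm(B_{Rr_j}(q))$ is bounded for each $R$, both right-hand sides become $O(r_j^2)$. In the limit,
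\begin{equation}\label{t3}
\int\bar a:D^2\phi\,d\bar m=0,\qquad\int\big[\bar G\,\bar a:D^2\phi+2\bar a\nabla\bar G\cdot\nabla\phi\big]d\bar m=0.
\end{equation}

\emph{Step 3.} Choose linear coordinates $p=(y,z)\in\R^k\times\R^{d-k}$, with $k\ge1$, in which $\bar a:D^2=\Delta_y$. Let $\zeta\in C_c^\infty(\R^{d-k})$ be nonnegative. By the first identity in \eqref{t3}, the $y$-marginal of $\zeta(z)\bar m$ is a nonnegative harmonic distribution on $\R^k$, and hence a constant. Therefore $\bar m=dy\otimes m'(dz)$ for a nonzero measure $m'$. After an integration by parts in $y$, the second identity becomes
\[
\iint\bar G\,\Delta_y\phi\,dy\,m'(dz)=0.
\]
Since $\bar G$ is continuous, $\bar G(\cdot,z)$ is harmonic for every $z$ in the support of $m'$. It grows at most like $|y|^{1+\theta}$ and $\theta<1$, so it is affine by Liouville's theorem. This contradicts \eqref{class}.
\end{proof}

\begin{lemma}\label{L.unit}
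For every $M>0$, there is $\delta_0\in(0,1)$ with the following property. For each $G\in\calG$, there is a smooth function $\varphi$ such that
\[
|\varphi|\le1\quad\text{and}\quad D^2\varphi\ge MI\qquad\text{on }\{|p|\le3,\ |p_0+G(p)|\le\delta_0\}.
\]
\end{lemma}

\begin{proof}
Fix $G\in\calG$, and consider the Banach space of continuous pairs $(u,Q)$ on $S_G$, with $u$ real and $Q$ a symmetric matrix. The set $O:=\{|u|<1,\ Q>MI\}$ is open and convex. Suppose that it contains no pair $(\varphi,D^2\varphi)$ with $\varphi$ smooth. By the Hahn--Banach theorem, there is a functional
\[
(u,Q)\mapsto\int Q:d\Gamma-\int u\,d\varsigma
\]
that vanishes on all such pairs and is positive on $O$. As $O$ is stable under adding nonnegative matrix fields, $\Gamma\ge0$. As $(0,(M+1)I)\in O$, we have $\Gamma\neq0$. This contradicts Lemma \ref{L.measure}.

Thus some smooth $\varphi$ satisfies the strict inequalities on $S_G$, and hence on $\{|p|\le3,\ |p_0+G|\le2\delta\}$ for some $\delta>0$. The same $\varphi$ works, with $\delta_0=\delta$, for all elements of $\calG$ within $\delta$ of $G$ on $\overline B_3$. We conclude by compactness.
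\end{proof}

\subsection{Summation over scales}

\begin{proof}[Proof of Theorem \ref{T.chi}]
Set
\[
\varrho(P):=|p_0+H_0(p)|^{1/(1+\theta)},\qquad\kappa:=\frac{1-\theta}2,\qquad C_0:=2+\|\nabla H_0\|_\infty.
\]
Let $\delta_0$ be given by Lemma \ref{L.unit} for $M=3C_0^2$.

\emph{Step 1.} Fix $r\in(0,1]$ and let $O_r:=\{\varrho^{1+\theta}<\delta_0r^{1+\theta}\}$. For $q\in\R^d$, consider the affine map
\[
\mathcal T_q(P):=\Big(\frac{p_0+H_0(q)+\nabla H_0(q)\cdot(p-q)}{r^{1+\theta}},\ \frac{p-q}r\Big).
\]
It sends $O_r$ onto $\{|p_0+(H_0)_{q,r}(p)|<\delta_0\}$, and $|D\mathcal T_q\,\xi|\ge|\xi|/(C_0r)$. Let $\varphi_q$ be given by Lemma \ref{L.unit} for $(H_0)_{q,r}$. On $O_r$, define
\[
u_r(P):=\sup\big\{r^2\varphi_q(\mathcal T_q(P))-|p-q|^2\,:\ |p-q|\le3r\big\}.
\]
Each competing function has Hessian at least $3I-2I=I$. Taking $q=p$, we see that $|u_r|\le r^2$ and that only those $q$ with $|p-q|\le\sqrt2\,r$ matter. So, locally, $u_r$ is the supremum of a fixed family, and $D^2u_r\ge I$ in $O_r$.

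\emph{Step 2.} To extend $u_r$ to the whole space, we use
\[
w(P):=\sup_{s>0}\ s^\kappa\big(|p_0+H_0^s(p)|-2M_0s^{1+\theta}\big).
\]
By \eqref{moll}, the term with index $s$ lies between $s^\kappa(\varrho^{1+\theta}-3M_0s^{1+\theta})$ and $s^\kappa(\varrho^{1+\theta}-M_0s^{1+\theta})$. Since $1+\theta+\kappa=2-\kappa$, this gives
\[
C^{-1}\varrho^{2-\kappa}\le w\le C\varrho^{2-\kappa}.
\]
It also shows that, where $\varrho>0$, only $s$ comparable to $\varrho$ matters. By \eqref{moll} again, $D^2w\ge-C\varrho(P)^{-\kappa}I$ near each $P$ with $\varrho(P)>0$.

Choose $C_1$, independent of $r$, so that $w_r:=C_1r^\kappa w-2r^2$ exceeds $r^2$ where $\varrho^{1+\theta}\ge\frac12\delta_0r^{1+\theta}$. There is then $\delta_1>0$, also independent of $r$, such that $w_r<-r^2$ where $\varrho<\delta_1r$. Let $\Psi_r:=\max\{u_r,w_r\}$ in $O_r$, and $\Psi_r:=w_r$ elsewhere. Then
\begin{enumerate}
\item[(i)] $|\Psi_r|\le C(r^2+r^\kappa\varrho^{2-\kappa})$;
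\item[(ii)] $D^2\Psi_r\ge I$ in $\{\varrho<\delta_1r\}$;
\item[(iii)] $D^2\Psi_r\ge-C(r/\varrho(P))^\kappa I$ near each $P$ with $\varrho(P)>0$.
\end{enumerate}

\emph{Step 3.} For $\eps\in(0,\kappa/2]$, let $\Psi^N:=\sum_{j=0}^{N-1}2^{j\eps}\Psi_{2^{-j}}$. By (i), these sums converge locally uniformly to a function $\Psi$. Given $P$, let $J$ be the least integer $j\ge0$ with $\delta_12^{-j}\le\varrho(P)$, and put $J=\infty$ if $\varrho(P)=0$. Set $n:=\min\{J,N\}$. We use (ii) for $j<J$ and (iii) for $j\ge J$. Near $P$, this yields
\[
D^2\Psi^N\ge\Big(\sum_{j<n}2^{j\eps}-C\sum_{J\le j<N}2^{j\eps}2^{-(j-J)\kappa}\Big)I\ge\Big(\frac{2^{n\eps}-1}\eps-C_22^{n\eps}\Big)I,
\]
where $C_2$ does not depend on $\eps$. Fix $\eps\le1/(C_2+1)$. Then the last expression is at least $(2^{n\eps}-1/\eps)I$.

Since $2^J\ge\delta_1/\varrho(P)$, we obtain, for every $\varrho_0>0$ and all large $N$,
\[
D^2\Psi^N\ge\big((\delta_1/\varrho_0)^\eps-1/\eps\big)I\qquad\text{in }\{\varrho<\varrho_0\}.
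\]
The same holds for $\Psi$. The theorem follows with $\gamma:=\eps/(1+\theta)$ and $\chi:=\delta_1^{-\eps}\big(\Psi+|P|^2/(2\eps)\big)$.
\end{proof}

\section{Convergence of the discrete equations}\label{S4}

\subsection{The regularizing kernel}

\begin{lemma}\label{L.kernel}
Assume \eqref{A} and \eqref{R}. For $\ell>0$ and $X\in[0,T]\times\R^d$, there is a convex function $\psi_X\in C^{1,1}(\R^{d+1})$ with $|D\psi_X|\le K+1$ such that
\begin{enumerate}
\item[(a)] $\big|\psi_X(z)-(K+1)|z|\big|\le C\ell$ and $|\psi_X-\psi_Y|\le C\ell|X-Y|$;
\item[(b)] $|D^2\psi_X|\le1/\ell$ almost everywhere;
\item[(c)] for every $\eta>0$, $|D^2\psi_X|\le C\eta^\gamma/\ell$ almost everywhere in the open set $\{z:|F(X,D\psi_X(z))|<\eta\}$.
\end{enumerate}
Here $C$ depends only on $d,\theta,H_0,\Lambda,K$. Without \eqref{R}, the same holds with $\gamma=0$ and $C=C(K)$.
\end{lemma}

\begin{proof}
Let $\chi$ be given by Theorem \ref{T.chi}. For $|P|\le K+1$, set
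\[
\Phi_X(P):=(p_0+H_1(X,p),\,p),\qquad\chi_X:=\chi\circ\Phi_X+C_3|P|^2.
\]
The maps $\Phi_X$ are uniformly bounded and bi-Lipschitz, and
\[
|\Phi_X(P+z)+\Phi_X(P-z)-2\Phi_X(P)|\le\Lambda|z|^2.
\]
Also, $\chi$ is Lipschitz continuous on bounded sets. Hence, if $D^2\chi\ge mI$ near $\Phi_X(P)$, the second differences of $\chi\circ\Phi_X$ near $P$ are at least $(m/C-C)|z|^2$, with $C$ independent of $m$. For $C_3$ large, it follows that $D^2\chi_X\ge I$ throughout the ball, and $D^2\chi_X\ge C^{-1}\eta^{-\gamma}I$ where $|F(X,\cdot)|<\eta$. Moreover, $|\chi_X|\le C$ and $|\chi_X-\chi_Y|\le C|X-Y|$.

Define
\[
\psi_X(z):=\max_{|P|\le K+1}\big[P\cdot z-\ell\chi_X(P)\big].
\]
Then (a) is clear. The maximizer is unique and equals $D\psi_X(z)$. Let $P,P'$ be the maximizers for $z,z'$. If $D^2\chi_X\ge mI$ along the segment joining them, then $\ell m|P-P'|^2\le(P-P')\cdot(z-z')$. This gives (b), and then (c) by taking $z'$ close to $z$. Without \eqref{R}, we use $\chi_X=|P|^2/2$.
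\end{proof}

\subsection{The quantitative convergence result}

\begin{proof}[Proof of Theorem \ref{T.rate}]
Let $\ell\in[\nu,1]$, and define
\[
w(Y):=\min_{X\in[0,T]\times\R^d}\big[v(X)+\psi_X(Y-X)\big].
\]
Since $v$ is $K$-Lipschitz, Lemma \ref{L.kernel}(a) shows that $|w-v|\le C\ell$, and that every minimizer satisfies $|X-Y|\le C_4\ell$.

Let $(t,x)$ be a grid point with $\tau\le t\le T-C_4\ell$. Let $\bar X$ be a minimizer for $Y:=(t-\tau,x)$; its time coordinate is less than $T$. Put
\[
\varphi:=v(\bar X)+\psi_{\bar X}(\,\cdot-\bar X),\qquad P:=D\varphi(Y),\qquad\sigma:=F(\bar X,P).
\]
Then $w\le\varphi$ everywhere, with equality at $Y$.

We first bound $\sigma$ from above. By Lemma \ref{L.kernel}(a), the function
\[
X\mapsto v(X)+\psi_{\bar X}(Y-X)+C\ell|X-\bar X|
\]
has a strict minimum at $\bar X$. Replace $|X-\bar X|$ by $(|X-\bar X|^2+s^2)^{1/2}$, apply the viscosity inequality at a nearby minimum point, and let $s\to0$. This gives $\sigma\le C\ell$, and therefore
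\begin{equation}\label{sigma}
\sigma\le-|\sigma|+C\ell.
\end{equation}

Next, let $k:=\nu/\ell\le1$. By Lemma \ref{L.kernel}(b), $|F(\bar X,D\varphi)|<|\sigma|+Ck$ in the ball $B_{2h}(Y)$, which contains the stencil. By Lemma \ref{L.kernel}(c), $|D^2\varphi|\le C(|\sigma|+k)^\gamma/\ell$ in this ball. Monotonicity, Taylor's formula, the inequalities $\tau\le h\le\nu$, and \eqref{sigma} now yield
\begin{align*}
\frac{\calF_t(w(t,\cdot))(x)-w(Y)}\tau&\le\frac{\calF_t(\varphi(t,\cdot))(x)-\varphi(Y)}\tau\\
&\le-|\sigma|+C\ell+Ck(|\sigma|+k)^\gamma\le C\big(\ell+k^{1+\gamma}\big).
\end{align*}
In the last step, we used Young's inequality $Ck|\sigma|^\gamma\le|\sigma|+C'k^{1/(1-\gamma)}$ and $1/(1-\gamma)\ge1+\gamma$.

At grid times $t\ge T-C_4\ell-\tau$, Lemma \ref{L.lip} gives $V\le w+C\ell$. Backward induction in $t$ then shows that
\[
V-v\le C\big(\ell+(\nu/\ell)^{1+\gamma}\big)\qquad\text{in }\Omega_T^{\tau,h}.
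\]
The choice $\ell=\nu^{(1+\gamma)/(2+\gamma)}$ gives the upper bound. The lower bound follows by applying it to $-v$ and $-V$, whose Hamiltonian $-H(X,-p)$ admits the convex function $\chi(-P)$. The statement for $V_n$ follows from Lemma \ref{L.PI}.
\end{proof}

\begin{remark}\label{R.CL}
With $\gamma=0$, the proof recovers the estimate $|V-v|\le C\sqrt\nu$ of \cite{CL} under \eqref{A} and \eqref{CFL} alone. Here $C$ depends only on $d,\Lambda,T$ and $K_g$.
\end{remark}

\section{Convergence of the policies}\label{S5}

\subsection{Regularity of the continuous equation}
We show that an increment of $v$ can be doubled in length, at a nearby location, with almost no loss of slope.

\begin{lemma}\label{L.double}
Assume \eqref{A} and \eqref{R}. There are $\eps_0,C>0$ such that the following holds. Let $\overline B_{2R}(X_1)\subset(0,T)\times\R^d$, let $z\in\R^{d+1}$ with $r:=|z|>0$, and assume $\eps:=R+r/R\le\eps_0$. Then there is $X_2\in\overline B_R(X_1)$ with
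\[
\frac{v(X_2+2z)-v(X_2)}{2r}\ge\frac{v(X_1+z)-v(X_1)}r-C\eps^{\gamma/2}.
\]
\end{lemma}

\begin{proof}
Let $\psi:=\psi_{X_1}$ be the kernel with $\ell:=r\eps^{\gamma/2}$. Set $m:=v(X_1+z)-v(X_1)$ and $\lambda:=C_5\ell$, with $C_5$ large. Once $C_5$ is fixed, we take $\eps_0$ so small that $\lambda\le r$ and $(4K+8)r<R$. Suppose that
\begin{equation}\label{contra}
v(X+2z)-v(X)\le2m-6\lambda\qquad\text{for all }X\in\overline B_R(X_1).
\end{equation}
It is enough to show that this is impossible.

Let $\phi(s):=(m-3\lambda)s+\lambda s(2-s)$ and $k:=(4K+6)r/R^2$. We maximize
\[
v(Y)-v(X)-\psi(Y-X-sz)-k|X-X_1|^2-\phi(s)
\]
over $X\in\overline B_R(X_1)$, $Y\in\overline B_{2R}(X_1)$ and $s\in[0,2]$. The value at $(X_1,X_1+z,1)$ is at least $2\lambda-C\ell$. Let $(X,Y,s)$ be a maximizer and $y:=Y-X-sz$. By Lemma \ref{L.kernel}(a) and the Lipschitz continuity of $v$, if $C_5$ is large, then
\[
|y|+k|X-X_1|^2<v(X+sz)-v(X)-\phi(s)\le(4K+6)r.
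\]
The middle expression vanishes for $s=0$, and it is nonpositive for $s=2$ by \eqref{contra}. Hence $X$, $Y$ and $s$ are all interior points.

For $P:=D\psi(y)$, the viscosity inequalities read
\[
F(Y,P)\ge0\ge F\big(X,P-2k(X-X_1)\big).
\]
By \eqref{A}, they imply $|F(X_1,P)|\le C(R+kR)\le C\eps$. Thus $|D^2\psi|\le C\eps^\gamma/\ell$ near $y$, by Lemma \ref{L.kernel}(c). On the other hand, $s'\mapsto\psi(Y-X-s'z)+\phi(s')$ has a local minimum at $s$, and $\phi''=-2\lambda$. Therefore
\[
2C_5\ell=2\lambda\le Cr^2\eps^\gamma/\ell=C\ell,
\]
with $C$ independent of $C_5$. This is a contradiction for $C_5$ large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T.flat}]
Since $|Dv-Dl|\le2K$, we may assume that $\eta$ is small. Let $X^0\in B_{\rho/2}$ and $0<|z|\le\sqrt\eta\,\rho$. Set $r_j:=2^j|z|$ and $R_j:=\sqrt{r_j\rho}$, and let $J$ be the largest index with $r_J\le\sqrt\eta\,\rho$. Then
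\[
R_j+r_j/R_j\le2\sqrt{r_j/\rho},\qquad\sum_{j\le J}R_j\le C\eta^{1/4}\rho.
\]
We can therefore apply Lemma \ref{L.double} successively with $2^jz$ and $R_j$, for $j<J$, without leaving $B_\rho$. We reach a point $X^J$ such that
\[
\frac{v(X^0+z)-v(X^0)}{|z|}\le\frac{v(X^J+2^Jz)-v(X^J)}{r_J}+C\sum_{j<J}\Big(\frac{r_j}\rho\Big)^{\gamma/4}
\le Dl\cdot\frac z{|z|}+4\sqrt\eta+C\eta^{\gamma/8}.
\]
This proves the estimate. At a point of differentiability, take for $l$ the tangent of $v$; then $\eta\to0$ as $\rho\to0$, which gives the last assertion.
\end{proof}

\subsection{Discrete gradients}
The artificial viscosity damps oscillations at scales below $\sqrt\nu$. Since the error in Theorem \ref{T.rate} is smaller than $\sqrt\nu$, this is enough to control the discrete gradients.

\begin{proof}[Proof of Theorem \ref{T.policy}]
Let $q:=\nabla v(X_0)$, $e\in\{\pm e_1,\dots,\pm e_d\}$ and $\delta>0$. By Theorem \ref{T.flat}, there is $\rho\in(0,1)$ such that $|\nabla v-q|\le\delta$ almost everywhere in $B_{4\rho}(X_0)\subset(0,T)\times\R^d$. Fix $\mu'\in(\frac12,\mu)$, and choose $Z\in h\mathbb N$ with $\nu^{\mu'}\le Z\le2\nu^{\mu'}$. Write $X_h=(t_*,x_*)$.

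For grid points $(t,y)$ with $t\ge t_*$, and for $z\in\{0,h,\dots,Z\}$, set
\begin{gather*}
\xi(t,y):=|y-x_*|^2+t-t_*,\qquad\Theta(t,y,z):=V(t,y+ze)-V(t,y-ze),\\
\bar\Theta(t,y,z):=2(q\cdot e+2\delta)z+\delta z(1-z/Z)+Mz\,\xi(t,y).
\end{gather*}
We claim that $\Theta\le\bar\Theta$ when $\nu$ is small. By Lemma \ref{L.lip}, we can fix $M$ so that this holds where $\xi\ge\rho^2$, and in particular at $t=T$. It also holds for $z=0$. If $z=Z$ and $\xi<\rho^2$, Theorem \ref{T.rate} gives
\[
\Theta\le2(q\cdot e+\delta)Z+C\nu^\mu\le\bar\Theta.
\]

For the remaining points, we argue by backward induction in $t$. By \eqref{lin}, \eqref{A} and Lemma \ref{L.lip},
\[
\Theta(t-\tau,y,z)\le\pi_0\Theta(t,y,z)+\sum_{e'}\pi_{e'}\Theta(t,y+he',z)+C\tau z.
\]
The definition of $\Theta$ gives the identity
\[
\Theta(t,y+he,z)+\Theta(t,y-he,z)=\Theta(t,y,z+h)+\Theta(t,y,z-h).
\]
Using it, we move the weight $\nu\tau/(4h^2)$ from each of the points $(y\pm he,z)$ to the points $(y,z\pm h)$. All weights remain nonnegative, so we may replace $\Theta(t,\cdot,\cdot)$ by $\bar\Theta(t,\cdot,\cdot)$. As $\partial_z^2\bar\Theta=-2\delta/Z$, we obtain
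\[
\Theta(t-\tau,y,z)\le\bar\Theta(t-\tau,y,z)+C\tau Z-\frac{\nu\tau\delta}{2Z}.
\]
Since $Z^2=o(\nu)$, the claim follows.

Evaluating at $(t_*,x_*,h)$, we find $e\cdot\nabla^hV(X_h)\le q\cdot e+3\delta$. As $e$ and $\delta$ are arbitrary, $\nabla^hV(X_h)\to q$. By Lemma \ref{L.PI}, also $\nabla^hV_n(X_h)\to q$. Finally, since $c$ and $f$ are continuous, the equalities defining an optimal pair pass to the limit.
\end{proof}

\section{Generic Hamiltonians}\label{S6}

\subsection{Density}

\begin{lemma}\label{L.bump}
For $M,\eps>0$, there is $\kappa>0$ with the following property. If $G\in C^1(\R^d)$ and $[\nabla G]_\theta\le M$, then there is $\varphi$ with $\|\varphi\|_{C^2(\R^d)}\le\eps$ such that $\dev(G+\varphi,I)\ge\kappa$ for all segments $I$ of length one.
\end{lemma}

\begin{proof}
We first treat the segments in $\overline B_{d+1}$, with $\varphi$ supported in $B_{d+2}$. Let $\mathcal P$ be the space of polynomials on $\R^d$ of degree at most $2d+1$. To $(p,\xi,Q)\in\R^d\times\mathbb S^{d-1}\times\mathcal P$, assign the $2d$ second differences of $G+Q$ along the points $p+j\xi/(2d+1)$, $0\le j\le2d+1$. This map is $C^1$, and its derivative in $Q$ is onto, by interpolation. Its zero set is thus a $C^1$ manifold of dimension $\dim\mathcal P-1$, whose projection to $\mathcal P$ has measure zero.

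Hence there are arbitrarily small $Q$ such that $G+Q$ is affine on no unit segment. Let $\varphi$ be such a $Q$ times a fixed cutoff function. Then $\dev(G+\varphi,I)$ has a positive minimum over the unit segments in $\overline B_{d+1}$. The same $\varphi$ works for all functions uniformly close to $G$ on this ball. The admissible $G$, modulo affine functions, form a compact set there, so the lower bound can be chosen to depend only on $d,\theta,M,\eps$.

Every unit segment lies in $\overline B_{d+1}(k)$ for some $k\in\Z^d$. Split $\Z^d$ into its finitely many residue classes modulo $2d+5$. Within one class, the balls $B_{d+2}(k)$ are disjoint, and we perturb in all of them at once. We treat the classes in turn, using $M+1$ in place of $M$. At each stage, we take the perturbation so small that, in total, the norm stays below $\eps$, the seminorm stays below $M+1$, and each earlier lower bound is at most halved.
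\end{proof}

\begin{proof}[Proof of Proposition \ref{P.dense}]
The set is open because
\[
|\dev(G,I)-\dev(G',I)|\le[\nabla(G-G')]_\theta\,|I|^{1+\theta}.
\]
For density, recall the elementary bound for lacunary sums: if $\lambda\ge2$ and $\|\varphi_k\|_{C^2}\le\eps$, then
\begin{equation}\label{lac}
\Big\|\sum_{k\ge0}\lambda^{-k(1+\theta)}\varphi_k(\lambda^k\,\cdot)\Big\|_{C^{1,\theta}}\le C_\theta\,\eps,
\end{equation}
with $C_\theta$ independent of $\lambda$.

Given $G_0\in C_b^{1,\theta}(\R^d)$ and $\eps>0$, take $\kappa$ from Lemma \ref{L.bump} with $M:=[\nabla G_0]_\theta+C_\theta\eps$, and fix $\lambda\ge\max\{2,4\eps/\kappa\}$. Inductively, let $\varphi_k$ be given by that lemma for the function $\lambda^{k(1+\theta)}G_k(\lambda^{-k}\,\cdot)$, and set
\[
G_{k+1}:=G_k+\lambda^{-k(1+\theta)}\varphi_k(\lambda^k\,\cdot).
\]
The lemma applies at each step by \eqref{lac}. The uniform limit $G$ satisfies $\|G-G_0\|_{C^{1,\theta}}\le C_\theta\eps$. If $|I|=\lambda^{-k}$, then
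\[
\dev(G,I)\ge\kappa\lambda^{-k(1+\theta)}-2\eps\lambda^{-(k+1)(1+\theta)}\ge\frac\kappa2|I|^{1+\theta}.
\]
Every segment of length at most one contains such a segment of comparable length. Hence $G\in\calR_\theta$.
\end{proof}

\begin{ex}\label{Ex}
Let $i(k)\in\{1,\dots,d\}$ be congruent to $k$ modulo $d$, and put
\[
W(p):=\sum_{k\ge1}\lambda^{-k(1+\theta)}\cos\big(\lambda^kp_{i(k)}\big).
\]
Then $W\in\calR_\theta$ if $\lambda$ is large in terms of $d$ and $\theta$. Indeed, let $I$ have direction $\xi$ and length at most one, and choose $i$ with $|\xi_i|\ge d^{-1/2}$. Take the least $k$ with $i(k)=i$ and $s:=\pi\lambda^{-k}/|\xi_i|\le|I|/4$. Form the second difference with step $s\xi$ at a point of the middle half of $I$ where the $k$-th cosine equals $\pm1$. In units of $\lambda^{-k(1+\theta)}$, the $k$-th term contributes $\mp4$. All other terms together contribute at most
\[
\frac{\pi^2d}{\lambda^{1-\theta}-1}+\frac4{\lambda^{1+\theta}-1}\le1.
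\]
As $\lambda^{-k}$ is comparable to $|I|$, this proves the claim.

Consequently, for every $\eps\ne0$, every $0\le m\le d$ and every bounded Lipschitz function $U$, the Hamiltonian
\[
H(x,p)=\sum_{i\le m}\sqrt{1+p_i^2}-\sum_{i>m}\sqrt{1+p_i^2}+U(x)+\eps W(p)
\]
satisfies \eqref{A} and \eqref{R}. In contrast, let $\eps=0$, $U=0$, $d=2$ and $m=1$. Then every Lipschitz function of $x_1+x_2$ is a stationary solution, and the viscous equation acts on it as the heat equation. In that case, the conclusions of Theorems \ref{T.rate} and \ref{T.flat} both fail.
\end{ex}

\subsection{Smooth random perturbations}
Consider the countably many quadruples $(e,\mathcal B,a,\delta)$, where $e\in\{\pm e_1,\dots,\pm e_d\}$, $\mathcal B\Subset(0,T)\times\R^d$ is a ball with rational center and radius, and $a$ and $\delta>0$ are rational. For each of them, fix a smooth function $\zeta(X,p)\ge0$ with bounded derivatives of all orders such that
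\begin{itemize}
\item $\zeta=0$ unless $X\in\mathcal B$ and $e\cdot p>a$;
\item $\zeta$ equals a positive constant where $X\in\frac12\mathcal B$ and $e\cdot p\ge a+\delta$.
\end{itemize}
Enumerate these functions as $\zeta_1,\zeta_2,\dots$, and normalize them so that $\|\zeta_j\|_{C^j}\le2^{-j}$. We define
\[
\omega:=\sum_{j\ge1}s_j\zeta_j,
\]
where the $s_j$ are independent and uniformly distributed on $[0,1]$.

\begin{lemma}\label{L.avg}
Fix a quadruple, its function $\zeta$, and $\eps>0$. Assume that $H+s\eps\zeta$ satisfies \eqref{A} for all $s\in[0,2]$, and that \eqref{CFL} holds. Let $v^s$ and $V^s$ be the corresponding solutions of \eqref{HJ} and \eqref{scheme}. Suppose that $e\cdot\nabla v^s\le a$ almost everywhere in $\mathcal B$ for one value of $s$. Then $v^s$ is independent of $s$, and for every grid point $X_*\in\frac14\mathcal B$,
\[
\big|\{s\in[0,1]\,:\,e\cdot\nabla^hV^s(X_*)>a+3\delta\}\big|\le C\sqrt\nu.
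\]
The constant $C$ is independent of $X_*$ and of the grid, and depends on $H$ only through $\Lambda$.
\end{lemma}

\begin{proof}
The function $\zeta$ vanishes on all subdifferentials and superdifferentials of the given solution. This solution therefore solves \eqref{HJ} for every $s$, and we call it $v$. By Remark \ref{R.CL}, $|V^s-v|\le C\sqrt\nu$. Also, $V^s$ is nondecreasing in $s$. We may assume that $\nu$ is small.

Let $(t_*,x_*)\in\frac13\mathcal B$ be a grid point, and let $\xi(t,x):=|x-x_*|^2+t-t_*$ for $t\ge t_*$. For $s\in[0,1]$ and $s':=s+M_2h$, set
\[
U(t,x):=\frac{V^s(t,x+he)-V^{s'}(t,x)}h,\qquad\bar U:=a+2\delta+M_1\xi.
\]
Then $U\le D_e^hV^{s'}\le C$. We fix $M_1$ so that $U\le\bar U$ outside $\frac25\mathcal B$, and we prove by backward induction that $U\le\bar U$ everywhere. By \eqref{lin},
\[
U(t-\tau,x)\le\pi_0U(t,x)+\sum_{e'}\pi_{e'}U(t,x+he')+C\tau-\tau M_2\eps\,\zeta\big(t,x,\nabla^hV^{s'}(t,x)\big).
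\]
If $(t-\tau,x)\in\frac25\mathcal B$, the same average of $\bar U(t,\cdot)$ is at most $\bar U(t-\tau,x)+C\tau$. In both estimates, $C$ is independent of $M_2$.

There are two cases. If $U(t,x)$ and $U(t,x-he)$ are both at least $a+\delta$, then $e\cdot\nabla^hV^{s'}(t,x)\ge a+\delta$, and the term with $\zeta$ absorbs the errors $C\tau$ once $M_2$ is large. Otherwise, $U\le\bar U-\delta$ at one of these two points. By the lower bounds on the weights, the average then drops by at least $\delta\tau/(2h)$, which absorbs the errors for small $h$. This completes the induction.

At $(t_*,x_*)$, we obtain $D_e^hV^s\le a+2\delta+(V^{s'}-V^s)/h$. The last term is nonnegative, and
\[
\int_0^1\frac{V^{s+M_2h}-V^s}h\,ds=\frac1h\int_0^{M_2h}\big(V^{1+s}-V^s\big)\,ds\le CM_2\sqrt\nu.
\]
By Chebyshev's inequality, $D_e^hV^s(t_*,x_*)\le a+3\delta$ outside a set of $s$ of measure $C\sqrt\nu$. The lemma follows, because $e\cdot\nabla^hV^s(X_*)$ is the mean of $D_e^hV^s$ at $X_*$ and at $X_*-(0,he)$.
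\end{proof}

\begin{proof}[Proof of Theorem \ref{T.smooth}]
Let $(e,\mathcal B,a,\delta)$ be the $j$-th quadruple, and let $\mathcal E_j$ be the event that $e\cdot\nabla v\le a$ almost everywhere in $\mathcal B$. We condition on all $s_i$ with $i\ne j$ and apply Lemma \ref{L.avg}, with $\Lambda+2$ in place of $\Lambda$. For $X\in\frac15\mathcal B$ and large $k$, this gives
\[
\mathbb P\Big(\mathcal E_j\cap\big\{e\cdot\nabla^{h_k}V^{\tau_k,h_k}(X_k)>a+3\delta\big\}\Big)\le C\sqrt{\nu_k}.
\]
By the Borel--Cantelli lemma and Fubini's theorem, the following holds almost surely. For every $j$ such that $\mathcal E_j$ occurs, and for almost every $X\in\frac15\mathcal B$,
\[
\limsup_{k\to\infty}\,e\cdot\nabla^{h_k}V^{\tau_k,h_k}(X_k)\le a+3\delta.
\]
Let $X$ be a point of continuity of $\nabla v$ outside these null sets. For any $e$, any rational $a>e\cdot\nabla v(X)$ and any rational $\delta>0$, there is a ball $\mathcal B$ with $X\in\frac15\mathcal B$ for which the corresponding event occurs. Letting $a\downarrow e\cdot\nabla v(X)$ and $\delta\downarrow0$, for each $e$, finishes the proof.
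\end{proof}

\end{document}
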